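# THE LIMITING RATE FOR SPARSE WAVELET REPRESENTATIONS OF SMOOTH COMPOSITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cohen, Dahmen, and DeVore proved that subcritical compositions $u\mapsto\mathcal F(u)$, acting from $H^t$ to $H^{-t}$, preserve the rate $N^{-s}$ of wavelet tree approximation up to a bound which involves the classical smoothness of the wavelets. We determine how far this bound can be moved. We consider periodic isotropic tensor product bases in $d$ variables, generated by one compactly supported $C^1$ scaling function $\phi$, and smooth nonaffine $\mathcal F$ with standard growth bounds (subcritical polynomials if $t<d/2$). Below the limit set by the vanishing moments of the test wavelets, the rate $s$ is preserved if and only if $ds\le t+\kappa+\nu(\tau)$. Here $1/\tau=s+1/2$, $\nu(\tau)$ is an $L_\tau$ smoothness exponent of $\phi$, and $\kappa\in\{0,1\}$ records an orthogonality relation. The obstruction already occurs for finite wavelet expansions. For Daubechies wavelets of large order $M$ we compute the limiting rate up to an exponentially small error. It is asymptotically $0.2075\ldots$ times the rate at which these wavelets approximate smooth functions. In one dimension, for polynomial $\mathcal F$, we also study what can be gained by testing with multiwavelets.

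**Key words.** nonlinear mappings, tree approximation, saturation, refinable functions, Daubechies wavelets

**AMS subject classifications.** 41A25, 41A40, 42C40, 47H30, 65T60

## 1. Introduction.

The subject of this paper is the sparsity of the wavelet coefficients of $\mathcal F(u)$ when $u$ has a sparse wavelet expansion and $\mathcal F$ is smooth. Adaptive schemes for equations such as $-\Delta u+\mathcal F(u)=f$ have to approximate these coefficients at every step; see [5]. The basic estimate is due to Cohen, Dahmen, and DeVore [4]. Suppose that the wavelets belong to $C^r$ and have $r$ vanishing moments, and that $\mathcal F$ is a subcritical polynomial or, when $t\ge d/2$, a smooth function with suitable growth. Then the tree approximation rate $N^{-s}$ of $u$ in $H^t$ is inherited by $\mathcal F(u)$ in $H^{-t}$, provided that

$$s<(r+t)/d.\tag{1.1}$$

A basis of order $M$ approximates smooth functions in $H^t$ at the rate $(M-t)/d$, which may lie far outside this range. One is led to ask whether (1.1) reflects a real obstruction, and where exactly that obstruction lies.

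There are good reasons to expect more than (1.1). Nonlinear approximation measures smoothness in $L_\tau$ with small $\tau$, and in this sense a wavelet may be much smoother than it is in $C^r$. Stevenson [17] exploited this for linear operators and spline wavelets. Rekatsinas and Stevenson [15, section 1.1] point out that the corresponding range for nonlinear terms has not been shown to include the best rate offered by the basis. They avoid the issue by an evaluation scheme designed for piecewise polynomials. The classical counterexamples for composition operators (see [16]) rest on roughness of $\mathcal F$ or on unboundedness of $u$. They say nothing about, for instance, the square of a finite sum of Daubechies wavelets.

We answer the question for periodic tensor product bases with a single compactly supported $C^1$ generator. We identify a number $s^*$, independent of the nonaffine function $\mathcal F$, such that a rate $s<(m+t)/d$ is preserved exactly when $s\le s^*$. Here $m$ is the number of vanishing moments of the test wavelets. The answer is the same with or without the tree constraint. If $s^*<(m+t)/d$, the generator is not a B-spline, and $\mathcal F$ is affine on no interval, then *every* nonconstant finite expansion $u$ is extremal: the best $N$-term error of $\mathcal F(u)$ has exact order $N^{-s^*}$.

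For splines, $s^*$ exceeds $(M-t)/d$. For Daubechies wavelets of large order it is only about one fifth of this value, and (1.1) can be improved by at most $(2+o(1))/d$. Our results concern the number of coefficients needed. We do not discuss the cost of computing them.

Several tools come from earlier work. The description of $L_p$ smoothness of refinable functions by matrix products is classical; see, e.g., [9]. The invariant subspaces of these matrices were determined by Protasov [13], and the measures of section 3 are a version of the invariant norms and Gibbs measures of [14], [8]. We give direct proofs of the facts that we need. Our linearization of $\mathcal F$ follows the ideas of Bony [3] and Meyer [12], and the order gained from orthogonality is akin to the discrete commutator property [2].

We proceed as follows. Section 2 fixes the setting and defines $s^*$. Section 3 shows that the local roughness of a refinable function is distributed like a measure and that no test wavelet can miss it. The upper and lower bounds are proved in section 4. In section 5 we evaluate $s^*$ for splines and for Daubechies wavelets. Test bases with several generators are treated in section 6.

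## 2. Problem formulation.

### 2.1. Wavelet prerequisites.

All functions are real valued. By a *wavelet system* $(\phi,\psi;\tilde\phi,\tilde\psi)$ we mean compactly supported biorthogonal scaling functions and wavelets of $L_2(\mathbb R)$ with dilation 2, as in [6], with $\int\phi=1$. We fix a *trial system* with $\phi\in C^1$ and denote by $V$ the space of all series $f=\sum_k c_k\phi(\cdot-k)$.

We use the following standard facts. The coefficients are $c_k=\langle f,\tilde\phi(\cdot-k)\rangle$. A function in $L_{2,\mathrm{loc}}$ belongs to $V$ if and only if it is orthogonal to all $\tilde\psi(2^j\cdot-k)$, $j\ge0$. The polynomials in $V$ are those of degree less than $M$, where the *order* $M\ge2$ is the number of vanishing moments of $\tilde\psi$.

Dyadic cubes are sets $Q=h(k+[0,1)^d)$ with $h=2^{-j}$ and *level* $j\ge0$. We write

$$x_Q:=hk,\qquad g_Q(x):=g(x_Q+hx),$$

and $KQ$ is the concentric cube of side $Kh$. If $f\in V$ and $I$ is a dyadic interval, then $f_I\in V$. We write $a\lesssim b$ for an inequality up to a constant and $a\sim b$ for a two-sided one.

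The derivative $\phi'$ is Hölder continuous with some exponent $\gamma\in(0,1)$. Indeed, since $V|_{[0,1]}$ is finite dimensional, there is an $n$ such that, for all $f\in V$, the oscillation of $f'$ on each dyadic subinterval of level $n$ is at most half its oscillation on $[0,1]$. This estimate can be iterated.

We also fix a *test system* $(\chi,\theta;\tilde\chi,\tilde\theta)$ with bounded $\chi$. We denote by $m$ the number of vanishing moments of $\theta$ and set

$$\kappa:=1\ \text{ if }\theta\perp V,\qquad \kappa:=0\ \text{ otherwise}.\tag{2.1}$$

In [4] the two systems coincide. In that case $\kappa=1$ for orthonormal wavelets.

### 2.2. Discretization and sparsity classes.

Let $H=H^t(\mathbb T^d)$ with $t>0$, and put $\delta:=d/2-t$. Functions on the torus are regarded as periodic functions on $\mathbb R^d$. For $e\in\{0,1\}^d\setminus\{0\}$, let $\psi^e$ be the tensor product whose $i$th factor is $\psi$ if $e_i=1$ and $\phi$ otherwise.

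The index set consists of a root $\circ$ and all pairs $\lambda=(Q,e)$ with $Q\subset[0,1)^d$ dyadic. We write $|\lambda|$ for the level of $Q$, and $|\circ|=0$. The parent of $(Q,e)$ is $(\hat Q,e)$, where $\hat Q$ is the dyadic parent of $Q$, or the root if $Q$ has level zero. We let $\psi_\circ=1$, and $\psi_\lambda$ is the periodization of $2^{j\delta}\psi^e(2^j\cdot-k)$. The functions $\theta^e$ and $\theta_\lambda$ are formed in the same way from $\chi$ and $\theta$. We assume that both families are Riesz bases of $H$.

We call $\mathcal F\in C^\infty(\mathbb R)$ *admissible* if, for some $p\ge1$, one of the following holds:

- $t\ge d/2$ and $|\mathcal F^{(n)}(y)|\le C_n(1+|y|)^{[p-n]_+}$ for all $n\ge0$;
- $t<d/2$, $p<(d+2t)/(d-2t)$, and $\mathcal F$ is a polynomial of degree at most $p$.

These are the cases in which the range of [4, Theorem 4.1] is limited only by the wavelets. One has $H\subset L_{p+1}$, and by Hölder's inequality $\mathcal F:H\to H'$ is Lipschitz on bounded sets [4, Proposition 4.1]. For $u=\sum u_\lambda\psi_\lambda$ and $\mathbf u=(u_\lambda)$ we put

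$$\mathbf F(\mathbf u):=(\langle\mathcal F(u),\theta_\lambda\rangle)_\lambda .$$

Note that

$$\langle w,\theta_{(Q,e)}\rangle=h^{d/2+t}\langle w_Q,\theta^e\rangle.\tag{2.2}$$

The $\ell_2$ norm is denoted by $\|\cdot\|$. Let $\sigma_N$ be the error of best $N$-term approximation in $\ell_2$, and let $\sigma_N^{\rm tree}$ be the corresponding error when the retained indices must form a tree. Whenever $s$ and $\tau$ occur together, they are related by

$$1/\tau=s+1/2 .$$

Following [4], we consider three classes:

- $\ell^w_\tau$, with quasi-norm $\sup_\eta\eta\,(\#\{\lambda:|u_\lambda|>\eta\})^{1/\tau}$, which consists of the sequences with $\sigma_N\lesssim N^{-s}$;
- $\mathcal A^s$, defined by $\sigma^{\rm tree}_N\lesssim N^{-s}$;
- ${}_t\ell^w_\tau$, with quasi-norm $\|\tilde{\mathbf u}\|_{\ell^w_\tau}$, where the *residual* $\tilde u_\lambda$ is the $\ell_2$ norm of $\mathbf u$ on $\lambda$ and its descendants.

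By [4, Propositions 2.1 and 2.2],

$${}_t\ell^w_\tau\subset\mathcal A^s\subset\ell^w_\tau.\tag{2.3}$$

If $\|\mathbf x_n\|_{\ell^w_\tau}\le q^n$ with $q<1$, then $\|\sum_n|\mathbf x_n|\|_{\ell^w_\tau}\lesssim1$. This follows by splitting a threshold $\eta$ into parts proportional to $q^{n/2}$, and we use it without further mention.

### 2.3. The critical rate.

Let $E(f,J)$ be the error of best uniform approximation of $f$ on the interval $J$ by polynomials of degree less than $M$. For $\tau>0$ we define $\nu(\tau)$ by

$$2^{1-\tau\nu(\tau)}=\Lambda(\tau):=\lim_{j\to\infty}\Big(\sum_{|I|=2^{-j}}E(\phi,3I)^\tau\Big)^{1/j},\tag{2.4}$$

where the sum runs over dyadic intervals. The limit exists and is positive by Proposition 3.3 below. Thus $h^{\nu(\tau)}$ is the size, in the $L_\tau$ mean, of the local polynomial errors of $\phi$ at scale $h$. We set

$$s^*:=\sup\{s>0:\ ds\le t+\kappa+\nu(\tau)\}.\tag{2.5}$$

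We say that $\phi$ *is a spline* if it is an integer shift of a cardinal B-spline, necessarily of order $M$.

## 3. Local structure of the trial space.

### 3.1. Detection of nonpolynomial behavior.

We first note that if $f\in V$ agrees with a polynomial $P$ on an interval, then $\deg P<M$. Otherwise $y\mapsto\int P(y+hx)\tilde\psi(x)\,dx$ would be a nonzero polynomial of degree $\deg P-M$. But it vanishes at all points of $h\mathbb Z$ well inside the interval, which is impossible for small dyadic $h$.

**LEMMA 3.1.** *Let $b\in L_1(\mathbb R)$ be compactly supported and not orthogonal to $V$. If $f\in V$ and $\langle f_I,b\rangle=0$ for all dyadic subintervals $I$ of an interval $J$, then $E(f,J)=0$. Moreover, there is an $n_0$ such that, for all $f\in V$ and all dyadic $I$,*

$$E(f,3I)\lesssim\max\{|\langle f_{I'},b\rangle|:\ I'\subset3I,\ 2^{-n_0}|I|\le|I'|\le|I|\}.\tag{3.1}$$

*Proof.* The sequence $b_l:=\langle\phi(\cdot-l),b\rangle$ is finitely supported and nonzero. For $h=2^{-j}$ write $f=\sum_kc_k\phi(\cdot/h-k)$, and let $I_k=h[k,k+1)$. Then $\langle f_{I_k},b\rangle=\sum_lb_lc_{k+l}$, so that

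$$\sum_lb_lf(x+lh)=\sum_k\langle f_{I_k},b\rangle\,\phi(x/h-k).$$

On any compact subset of the interior of $J$, the right side vanishes for small $h$. Let $n\ge0$ be the least integer with $\sum_lb_ll^n\ne0$. After division by $h^n$, the left side converges in the sense of distributions to a nonzero multiple of $f^{(n)}$. Hence $f$ is a polynomial on $J$, and $E(f,J)=0$.

By scaling, it suffices to prove (3.1) for $I=[0,1)$. All the functionals $f\mapsto\langle f_{I'},b\rangle$, $I'\subset3I$, depend only on the restriction of $f$ to one bounded interval. These restrictions form a finite dimensional space, so finitely many of the functionals already have the same common kernel as the whole family. The seminorm $E(\cdot,3I)$ vanishes on that kernel, which gives (3.1). ∎

The first part of the next lemma is a form of local linear independence; see [11], [13].

**LEMMA 3.2.** *Let $f\in V$.*

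(i) *If $f$ is a polynomial on a subinterval of $[0,1]$, then it is a polynomial on $[0,1]$.*

(ii) *If $\phi$ is not a spline and $f$ is a polynomial on each of $[-1,0]$ and $[0,1]$, then it is a polynomial on $[-1,1]$.*

*Proof.* (i) After an integer shift, $\phi=\sum_{n=0}^La_n\phi(2\cdot-n)$ with $a_0a_L\ne0$, and $\phi$ is supported in $[0,L]$. The coefficient vector $c(f)=(c_k)_{1-L\le k\le0}$ determines $f$ on $[0,1]$. The vectors $c(f_I)$ for the two halves $I$ of $[0,1)$ are obtained from $c(f)$ by the matrices $(a_{l+i-2k})_{1-L\le l,k\le0}$, $i=0,1$.

These matrices are invertible. Indeed, for $l$ in the stated range, $a_{l+i-2k}$ vanishes when $k$ is outside that range. A left null vector $(y_l)$ therefore satisfies $\sum_ly_la_{l+i-2k}=0$ for all $k\in\mathbb Z$. With $y(z)=\sum y_lz^{-l-i}$ and $a(z)=\sum a_nz^n$, this reads

$$y(z)a(z)=-y(-z)a(-z).$$

By biorthogonality, $a(z)$ and $a(-z)$ have no common zero. Hence $y$ has $L$ nonzero roots, counted with multiplicity, which forces $y=0$.

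After subtracting a polynomial, we may assume that $f$ vanishes on the subinterval. Since $\tilde\phi$ has compact support, $c(f_I)=0$ for a small dyadic $I$ in its interior. Invertibility gives $c(f)=0$.

(ii) Suppose not. We may assume that $f=0$ on $[-1,0]$ and that $f$ is a nonzero polynomial on $[0,1]$ with lowest term $x^n$. Then $2^{jn}f(2^{-j}\cdot)\to x_+^n$ locally uniformly, so $x_+^n\in V$. Taking differences, we find that the B-spline $B$ of order $n+1$ is a finite sum $\sum_kc_k\phi(\cdot-k)$. A root $z\ne0$ of $\sum c_kz^k$ would give $\sum_lz^{-l}B(\cdot-l)=0$, contrary to the linear independence of B-splines. So only one $c_k$ is nonzero, and $\phi$ is a spline. ∎

### 3.2. Roughness as a measure.

**PROPOSITION 3.3.** *Fix $\tau>0$. The limit (2.4) exists and is positive. To each $f\in V$ one can assign a nonnegative additive function $\mu_f$ of dyadic intervals such that, with $h=|I|$, $\nu=\nu(\tau)$, and any fixed odd $K$,*

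$$\mu_f(I)\lesssim h^{1-\tau\nu}E(f,3I)^\tau,\qquad h^{1-\tau\nu}E(f,KI)^\tau\lesssim\mu_f(KI).\tag{3.2}$$

*The assignment commutes with integer shifts, and $\mu_f(I)$ is a continuous function of finitely many coefficients of $f$. If $\phi$ is not a spline, there is a $\rho<1$ such that*

$$\mu_f(I')\le\rho\,\mu_f(I)\quad\text{for each half }I'\text{ of }I.\tag{3.3}$$

*Proof.* It suffices to construct $\mu_f$ for some real number $\nu$. Indeed, (3.2) then gives

$$\sum_{|I|=2^{-j}}E(\phi,3I)^\tau\sim2^{j(1-\tau\nu)},\tag{3.4}$$

which identifies $\nu$.

If $\phi$ is a spline, let $\mu_f(I)$ be the sum of the $\tau$th powers of the absolute jumps of $f^{(M-1)}$ at the integers in $I$. Then (3.2) holds with

$$\nu(\tau)=M-1+1/\tau.\tag{3.5}$$

Suppose now that $\phi$ is not a spline. Let $X$ be the quotient of $V|_{[0,1]}$ by its polynomials, with norm $|f|:=E(f,[0,1])$. Let $T_0,T_1$ be the operators $f\mapsto f_I$ on $X$ for the two halves of $[0,1)$. By Lemma 3.2, $X\ne\{0\}$ and, for some $c>0$,

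$$c|f|\le|T_if|\le|f|.\tag{3.6}$$

A proper subspace of $X$ that is invariant under both operators must be zero. Indeed, it is annihilated by a nonzero functional on $X$, which we can represent by some $b\in L_2(0,1)$, and Lemma 3.1 applies with $J=[0,1)$.

Let $Z_n(f)$ be the sum of $|f_I|^\tau$ over the dyadic $I\subset[0,1)$ of level $n$, and let $Z_n$ be its maximum over $|f|=1$. The sequence $Z_n$ is submultiplicative. Hence $\Lambda:=\lim Z_n^{1/n}$ exists, and

$$Z_n\ge\Lambda^n,\qquad 2c^\tau\le\Lambda\le2.\tag{3.7}$$

For $z>\Lambda$ put

$$\mathcal N_z(f):=C_z^{-1}\sum_{n\ge0}z^{-n}Z_n(f),$$

where $C_z$ makes the maximum on the unit sphere equal to one. Since $Z_n\lesssim\sum_iZ_n(f_i)$ for a fixed basis $(f_i)$ of $X$, (3.7) shows that $C_z\to\infty$ as $z\downarrow\Lambda$. Moreover,

$$\mathcal N_z(T_0f)+\mathcal N_z(T_1f)=z\big(\mathcal N_z(f)-C_z^{-1}|f|^\tau\big).$$

The functions $\mathcal N_z^{\min(1,1/\tau)}$ are subadditive and $\mathcal N_z(f)\le|f|^\tau$, so they are equicontinuous. A locally uniform limit $\mathcal N$ along a sequence $z\downarrow\Lambda$ is nonzero, is homogeneous of degree $\tau$, and satisfies

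$$\mathcal N(T_0f)+\mathcal N(T_1f)=\Lambda\,\mathcal N(f).\tag{3.8}$$

Its zero set is a proper invariant subspace and is therefore trivial. Thus $\mathcal N(f)\sim|f|^\tau$.

Define $\nu$ by $\Lambda=2^{1-\tau\nu}$, and set $\mu_f(I):=\Lambda^{-j}\mathcal N(f_I)$ for $I$ of level $j$. This is additive by (3.8), and $\mu_f(I)\sim h^{1-\tau\nu}E(f,I)^\tau$. By Lemma 3.2(ii), finite dimensionality, and scaling, $E(f,KI)$ is bounded by a constant times the sum of $E(f,I')$ over the $K$ intervals $I'$ of level $j$ in $KI$. This proves (3.2). By (3.6), each half of $I$ carries at least a fixed fraction of $\mu_f(I)$, which gives (3.3). ∎

*Remark* 3.1. The inequality in (2.5) is equivalent to

$$\log_2\Lambda(\tau)+d-1-\tau(d/2+t+\kappa)\le0 .$$

By (2.4), $\log\Lambda$ is convex and nonincreasing. So the left side is continuous and strictly decreasing in $\tau$, and it is negative at $\tau=2$. As $\tau\to0$, it tends to $d-1$ for splines, by (3.5), and to $d$ otherwise, by (3.7). Hence the inequality in (2.5) holds exactly for $s\le s^*$, with equality at $s^*$ when $s^*$ is finite. Furthermore, *$s^*=\infty$ if and only if $d=1$ and $\phi$ is a spline.*

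### 3.3. A limit to orthogonality.

With section 6 in mind, we allow in the next lemma a compactly supported biorthogonal test system with $r$ scaling functions and $r$ wavelets $\theta_1,\dots,\theta_r$.

**LEMMA 3.4.** *There are $i$ and $0\le n\le r$ such that $x^n\theta_i$ is not orthogonal to $V$. In particular, for $r=1$ the function $x^\kappa\theta$ is not orthogonal to $V$.*

*Proof.* Suppose not. The space $V+xV+\dots+x^rV$ is invariant under all maps $f\mapsto f_I$, so it is orthogonal to all test wavelets of nonnegative level. Each of the $r+1$ functions $\phi,x\phi,\dots,x^r\phi$ is then a finite combination of shifts of the $r$ dual scaling functions of the test system. They are therefore linearly dependent over the ring of Laurent polynomials in the shift.

This gives a finite relation $\sum_kp_k(x)\phi(x-k)=0$ with polynomials $p_k$, not all zero. Take the least $k$ with $p_k\neq0$. Near the left endpoint of the support of $\phi(\cdot-k)$ only this term is present, which is a contradiction. ∎

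## 4. The limiting rate.

### 4.1. Local linearization.

Fix $s>0$ and an odd $K\ge3$ such that $K[0,1)$ contains the supports of $\chi$ and $\theta$. Write $Q^*:=KQ$. Let $\mathcal V$ be the space of all series in the integer shifts of $\phi\otimes\dots\otimes\phi$.

The locally finite sum $\mu:=\sum_k\mu_{\phi(\cdot-k)}$ is nonzero and invariant under integer shifts. For a dyadic cube $Q=I_1\times\dots\times I_d$ of side $h=2^{-j}$, with ancestors $Q_0\supset\dots\supset Q_j=Q$, we put

$$\mathcal E(Q):=\Big(h^{\tau\nu-1}\sum_{n=1}^d\mu(KI_n)\Big)^{1/\tau},\qquad S_\beta(Q):=\sum_{i=0}^j2^{-(j-i)m}\,2^{-i\beta}\,\mathcal E(Q_i).\tag{4.1}$$

Note that $\mathcal E(Q_0)\sim1$. For $\Phi\in C^\infty(\mathbb R^2)$, let $[\Phi]$ denote its $C^{m+2}$ norm on a sufficiently large ball, whose radius depends only on $d$ and the wavelets.

**LEMMA 4.1.** *Let $v\in\mathcal V^2$ have components bounded by one. Then*

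$$h^\kappa|\langle v_Q,x^\alpha\theta^e\rangle|\lesssim S_\kappa(Q),\qquad|\alpha|=\kappa,\tag{4.2}$$

*and*

$$\langle\Phi(v)_Q,\theta^e\rangle=h^\kappa\sum_{|\alpha|=\kappa}\partial^\alpha[\nabla\Phi(v)](x_Q)\cdot\langle v_Q,x^\alpha\theta^e\rangle+O\big([\Phi]\,S_{\kappa+\gamma}(Q)\big).\tag{4.3}$$

*In particular, $|\langle\Phi(v)_Q,\theta^e\rangle|\lesssim[\Phi]\,S_\kappa(Q)$.*

*Proof.* Let $P_i$ be a best uniform approximation to $v$ on $Q_i^*$ by polynomials of total degree at most $dM$, and let $E_i$ be its error. On $Q_i^*$, $v$ is a combination, with bounded coefficients, of boundedly many tensor products of shifts of $\phi$. Approximating each factor by means of (3.2) gives $E_i\lesssim\mathcal E(Q_i)$. If $P_*$ is the affine Taylor polynomial of $v$ at $x_Q$, we also have

$$E_i\le\|v-P_*\|_{L_\infty(Q_i^*)}\lesssim2^{-i(1+\gamma)}.$$

We use the norms

$$\|g\|_i:=\max_{|\alpha|\le m}2^{-i|\alpha|}\|\partial^\alpha g\|_{L_\infty(Q_i^*)}.$$

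They are submultiplicative up to a constant, and on polynomials of bounded degree they are equivalent to the uniform norm on $Q_i^*$. Hence

$$\|P_{i+1}-P_i\|_{i+1}\lesssim\mathcal E(Q_i),\qquad\|P_i-P_*\|_i\lesssim2^{-i(1+\gamma)}.\tag{4.4}$$

Since $\theta^e$ annihilates polynomials of total degree less than $m$,

$$|\langle g_Q,\theta^e\rangle|\lesssim2^{-(j-i)m}\|g\|_i.\tag{4.5}$$

To prove (4.2), multiply the decomposition $v=P_0+\sum_{i<j}(P_{i+1}-P_i)+(v-P_j)$ by $(x-x_Q)^\alpha$. Estimate the last term in the uniform norm and the others by (4.4) and (4.5).

For (4.3), let $\mathcal L$ be the Taylor polynomial of degree $\kappa$ of $\nabla\Phi(v)$ at $x_Q$. It is also the Taylor polynomial of the smooth function $\nabla\Phi(P_*)$. Put $P_{j+1}:=v$ and

$$R_i:=\int_0^1\nabla\Phi\big(P_i+\xi(P_{i+1}-P_i)\big)\,d\xi .$$

Then

$$\Phi(v)-\mathcal L\cdot v=\Phi(P_0)-\mathcal L\cdot P_0+\sum_{i=0}^j(R_i-\mathcal L)\cdot(P_{i+1}-P_i).\tag{4.6}$$

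For $i<j$, (4.4) and Taylor's formula give

$$\|R_i-\mathcal L\|_{i+1}\le\|R_i-\nabla\Phi(P_*)\|_{i+1}+\|\nabla\Phi(P_*)-\mathcal L\|_{i+1}\lesssim[\Phi]\big(2^{-i(1+\gamma)}+2^{-i(\kappa+1)}\big).$$

The right side is $\lesssim[\Phi]2^{-i(\kappa+\gamma)}$. For $i=j$ the same bound holds in the uniform norm on $Q^*$. Also $\|\Phi(P_0)-\mathcal L\cdot P_0\|_0\lesssim[\Phi]$. By (4.4) and (4.5), the rescaled left side of (4.6) therefore has inner product $O([\Phi]S_{\kappa+\gamma}(Q))$ with $\theta^e$.

Finally, $\langle(\mathcal L\cdot v)_Q,\theta^e\rangle$ is the main term in (4.3). For $\kappa=0$ this is clear. For $\kappa=1$ the constant term of $\mathcal L$ does not contribute, since $v_Q\in\mathcal V^2$ and $\theta^e\perp\mathcal V$. ∎

In view of (2.2), we set

$$W_\beta(Q):=h^{d/2+t}S_\beta(Q),\qquad\tilde W_\beta(Q):=\Big(\sum_{Q'\subset Q}W_\beta(Q')^2\Big)^{1/2}.$$

These quantities are invariant under integer shifts of $Q$.

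**LEMMA 4.2.** *Let $s\le s^*$ and $s<(m+t)/d$. As sequences indexed by the dyadic subcubes of a unit cube, $\tilde W_\kappa\in\ell^w_\tau$ and $W_{\kappa+\gamma}\in\ell_\tau$.*

*Proof.* For $\beta\in\{\kappa,\kappa+\gamma\}$ let $\zeta:=t+\beta+\nu-ds\ge0$, and put

$$D(Q):=h^{d/2+t+\beta}\mathcal E(Q),\qquad\omega(Q):=h^{\tau\zeta+d-1}\sum_{n=1}^d\mu(I_n).$$

Then $D(Q)^\tau$ is a constant multiple of the sum of $\omega$ over the cubes of side $h$ in $Q^*$. The sum of $\omega$ over the children of $Q$ is $2^{-\tau\zeta}\omega(Q)$. For $\beta=\kappa+\gamma$ we have $\zeta>0$, and hence $D\in\ell_\tau$.

Now let $\beta=\kappa$. There is a $\rho\in(0,1)$ such that $\omega(Q')\le\rho\,\omega(Q)$ for every child $Q'$ of $Q$. For $d\ge2$ this comes from the factor $h^{d-1}$. For $d=1$ it follows from (3.3), unless $\phi$ is a spline, in which case $\zeta>0$ by (3.5).

Consequently, the cubes with $\eta\rho^{-n}<\omega(Q)\le\eta\rho^{-n-1}$ are pairwise disjoint, and their number is $\lesssim\rho^n/\eta$. Summing over $n\ge0$ gives $\omega\in\ell_1^w$, and thus $D\in\ell^w_\tau$. Since $\tau<2$, we also have

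$$\sum_{Q'\subset Q}\omega(Q')^{2/\tau}\le\sum_{n\ge0}\rho^{n(2/\tau-1)}\omega(Q)^{2/\tau}\lesssim\omega(Q)^{2/\tau}.$$

Hence $\tilde D\lesssim D$, with $\tilde D$ defined like $\tilde W$.

For either value of $\beta$, we have $W_\beta(Q)=\sum_{n=0}^jq^nD(Q_{j-n})$ with $q:=2^{-(m+d/2+t)}$. Passing to the $n$th ancestor multiplies the $\ell_\tau$ or $\ell^w_\tau$ quasi-norm of a sequence by $2^{nd/\tau}$, and

$$q\,2^{d/\tau}=2^{ds-t-m}<1.$$

Therefore $W_{\kappa+\gamma}\in\ell_\tau$ and $W_\kappa\in\ell_\tau^w$.

Finally, the recursion $W_\kappa(Q)=D(Q)+qW_\kappa(\hat Q)$ and Minkowski's inequality give

$$\tilde W_\kappa(Q)\le W_\kappa(Q)+\tilde D(Q)+q2^{d/2}\,\tilde W_\kappa(Q),$$

first with the sums truncated at a finite level. As $q2^{d/2}<1$, it follows that $\tilde W_\kappa\lesssim W_\kappa$. ∎

### 4.2. The upper bound.

**THEOREM 4.3.** *Let $\mathcal F$ be admissible, $0<s\le s^*$, and $s<(m+t)/d$. Then*

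$$\|\mathbf F(\mathbf u)\|_{{}_t\ell^w_\tau}\le C(\|\mathbf u\|)\,\big(1+\|\mathbf u\|_{\ell^w_\tau}\big),\tag{4.7}$$

*where $C(\cdot)$ is nondecreasing.*

*Proof.* Constants may depend on a bound for $\|\mathbf u\|$. Let $\mathbf u_l$ be the part of $\mathbf u$ on level $l$, without the root. Let $U_0:=u_\circ$, and let $U_{l+1}-U_l$ be the function with coefficients $\mathbf u_l$. Then $\mathcal F(u)=\mathcal F(U_0)+\sum_{l\geq0}G_l$ in $H'$, where

$$G_l:=\mathcal F(U_{l+1})-\mathcal F(U_l)=R_l\,(U_{l+1}-U_l),\qquad R_l:=\int_0^1\mathcal F'\big(U_l+\xi(U_{l+1}-U_l)\big)\,d\xi.$$

The constant $\mathcal F(U_0)$ contributes only at the root. Fix $l$ and put $z_\lambda:=\langle G_l,\theta_\lambda\rangle$. We shall show that, for some $\varepsilon'>0$ independent of $l$,

$$\|\mathbf z\|_{{}_t\ell^w_\tau}\lesssim2^{-\varepsilon'l}\|\mathbf u_l\|_{\ell_\tau}.\tag{4.8}$$

Since $\mathbf u_l$ has $O(2^{ld})$ entries, $\|\mathbf u_l\|_{\ell_\tau}\lesssim(l+1)^{1/\tau}\|\mathbf u\|_{\ell^w_\tau}$. So (4.7) will follow by summation.

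Let $A_l:=C(1+\|\mathbf u\|)\sum_{i=0}^l2^{i\delta}$, with $C$ large enough for $A_l$ to bound $U_l$ and $U_{l+1}$ uniformly. Put $B_l:=A_l^{p-1}$ if $\delta>0$, and $B_l:=A_l^{p+m+1}$ otherwise. Then $\|R_l\|_{L_\infty}\lesssim B_l$. If $\delta>0$, admissibility means that $\delta(p-1)<2t$. If $\delta\le0$, then $A_l\lesssim l+1$. In both cases there is an $\varepsilon>0$ with

$$B_l\,2^{-l\min(2t,\,d/2+t)}\lesssim2^{-\varepsilon l}.\tag{4.9}$$

*Levels $|\lambda|>l$.* For a cube $Q'\subset[0,1)^d$ of level $l+1$, let $g$ be the sum of those terms $u_\lambda\psi_\lambda$ of $U_{l+1}-U_l$ whose support meets $(Q')^*$. Let $a(Q')$ be the largest modulus of their coefficients. Then

$$\sum_{Q'}a(Q')^\tau\lesssim\|\mathbf u_l\|^\tau_{\ell_\tau},\qquad\|g\|_{L_\infty}\le A':=C2^{l\delta}a(Q')\le A_l.$$

If $A'=0$, then $G_l$ vanishes on $(Q')^*$. Otherwise, on this set,

$$G_l=A'\,\Phi(U_l/A_l,\ g/A'),\qquad\Phi(y_1,y_2):=y_2\int_0^1\mathcal F'(A_ly_1+\xi A'y_2)\,d\xi,$$

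and $[\Phi]\lesssim B_l$. After the substitution $x\mapsto2^{-l-1}x$, both arguments of $\Phi$ belong to $\mathcal V$. By Lemma 4.1 and (2.2),

$$|z_{(Q,e)}|\lesssim2^{-2tl}B_l\,a(Q')\,W_\kappa(2^{l+1}Q),\qquad Q\subset Q'.$$

Lemma 4.2 and (4.9) now give

$$\|(\tilde z_\lambda)_{|\lambda|>l}\|_{\ell^w_\tau}+\|(\tilde z_\lambda)_{|\lambda|=l+1}\|_{\ell_\tau}\lesssim2^{-\varepsilon l}\|\mathbf u_l\|_{\ell_\tau}.\tag{4.10}$$

*Levels $|\lambda|\le l$.* These entries of $\mathbf z$ are obtained from $\mathbf u_l$ by the matrix $(\langle R_l\psi_{\lambda'},\theta_\lambda\rangle)$ with $|\lambda|\le l=|\lambda'|$. Each column has $O(l+1)$ nonzero entries, and these are bounded by

$$\|R_l\|_{L_\infty}\|\psi_{\lambda'}\|_{L_1}\|\theta_\lambda\|_{L_\infty}\lesssim B_l\,2^{-l(d/2+t)}\,2^{l\max(\delta,0)}\lesssim2^{-\varepsilon l}.$$

For $\tau\le1$, the norm of the matrix on $\ell_\tau$ is thus $\lesssim(l+1)^{1/\tau}2^{-\varepsilon l}$. Its norm on $\ell_2$ is bounded uniformly in $l$, because

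$$|\langle R_lv,w\rangle|\lesssim\big(1+\|U_l\|_{L_{p+1}}+\|U_{l+1}\|_{L_{p+1}}\big)^{p-1}\|v\|_{L_{p+1}}\|w\|_{L_{p+1}}\lesssim\|v\|_H\|w\|_H.$$

By interpolation between $\ell_1$ and $\ell_2$, its norm on $\ell_\tau$ decays exponentially in $l$ for every $\tau<2$.

Each index of level at most $l+1$ has $O(l+1)$ ancestors. Since $\tau<2$, it follows that

$$\sum_{|\lambda|\le l}\tilde z_\lambda^{\,\tau}\lesssim(l+1)\Big(\sum_{|\lambda|\le l}|z_\lambda|^\tau+\sum_{|\lambda|=l+1}\tilde z_\lambda^{\,\tau}\Big).$$

Together with (4.10), this proves (4.8). ∎

### 4.3. The lower bound.

**THEOREM 4.4.** *Suppose that $s^*<(m+t)/d$, and let $\mathcal F$ be admissible and not affine.*

(i) *There is a finitely supported $\mathbf u$ such that*

$$\sigma_N(\mathbf F(\mathbf u))\sim\sigma_N^{\rm tree}(\mathbf F(\mathbf u))\sim N^{-s^*},\qquad N\ge1.\tag{4.11}$$

(ii) *If $\phi$ is not a spline and $\mathcal F$ is affine on no interval, then (4.11) holds for every finitely supported $\mathbf u$ for which $u$ is not constant. The constants depend on $\mathbf u$.*

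*Proof.* Take $s=s^*$, so that $ds=t+\kappa+\nu$. The upper estimates follow from Theorem 4.3 and (2.3). For the lower estimate it suffices to show that

$$\#\{\lambda:|\mathbf F(\mathbf u)_\lambda|>\eta\}\gtrsim\eta^{-\tau}\quad\text{for all small }\eta.\tag{4.12}$$

Indeed, the $n$th largest entry is then $\gtrsim n^{-1/\tau}$.

The finite expansions $u$ are exactly the functions on the torus for which $v:=u(2^{-l}\cdot)\in\mathcal V$ for some $l$. Write $x=(x_1,y)$ and $f^y:=v(\cdot,y)\in V$. For $d=1$ the variable $y$ is to be omitted.

*Choice of a point.* We look for $x^0=(x_1^0,y^0)$ such that

$$\mathcal F'(v)\,\mathcal F''(v)\,\partial_1v\ne0\ \text{ at }x^0,\qquad f^{y^0}\text{ is a polynomial in no neighborhood of }x_1^0.\tag{4.13}$$

For (i), choose $z$ with $\mathcal F'(z)\mathcal F''(z)\ne0$, and let $x_1^0$ be the left endpoint of the support of $\phi$. The function $z+(x_1-x_1^0)+\phi(x_1)$ belongs to $V$. For large $l$ it agrees near $x_1^0$ with a $2^l$-periodic element of $V$. Taking this element as $v$, independent of $y$, we obtain (4.13).

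For (ii), after permuting the coordinates, some $f^{y^0}$ is periodic and not constant. By Lemma 3.2 there is a unit interval on no subinterval of which it is a polynomial. Choose a subinterval on which its derivative has no zero. The image of this subinterval contains a point at which $\mathcal F'\mathcal F''\ne0$, and (4.13) follows.

By (4.13) and (3.2), every neighborhood of $x_1^0$ contains a dyadic interval of positive $\mu_{f^{y^0}}$ mass. Using continuity, we can choose first such an interval $I^0$ and then a dyadic cube $Y^0\ni y^0$ so that $3I^0\times Y^0$ has diameter less than one and

$$|\partial_1^\kappa[\mathcal F'(v)]|\ge c_0\ \text{ on }3I^0\times Y^0,\qquad\mu_{f^y}(I^0)\ge c_0\ \text{ for }y\in Y^0,\tag{4.14}$$

with some $c_0>0$.

*The main term.* Let $e=(1,0,\dots,0)$ and $b:=x^\kappa\theta$. For dyadic cubes $Q=I\times Y\subset3I^0\times Y^0$ put

$$w(Q):=h^{d/2+t}\langle\mathcal F(v)_Q,\theta^e\rangle.$$

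By (2.2), these numbers are a fixed multiple of entries of $\mathbf F(\mathbf u)$ with distinct indices. We claim that, for every $y\in Y$,

$$w(Q)=\partial_1^\kappa[\mathcal F'(v)](x_Q)\;h^{d/2+t+\kappa}\langle f^y_I,b\rangle+O\big(W_{\kappa+\gamma}(Q)\big).\tag{4.15}$$

To see this, apply (4.3) after normalizing $v$. If $\kappa=1$, the terms containing $x_i\theta^e$ with $i\neq1$ vanish upon integration in $x_1$. In the remaining term, $\langle v_Q,x_1^\kappa\theta^e\rangle$ is an average of $\langle f_I^{y'},b\rangle$ over $|y'-y|\lesssim h$, with a weight of integral one and bounded $L_1$ norm.

We have $\|f^{y'}-f^y\|_{L_\infty}\lesssim h$. Apply (4.2) to this difference, regarded as an element of $\mathcal V$ depending only on $x_1$. It shows that replacing $y'$ by $y$ changes the main term of $w(Q)$ by $O(hW_\kappa(Q))$. Since $hW_\kappa\le W_{\kappa+\gamma}$, (4.15) follows.

*Counting.* Fix $y\in Y^0$ and a small $\eta$. Consider the maximal dyadic intervals $I\subset I^0$ with

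$$|I|^{d-1}\mu_{f^y}(I)\le\eta^\tau.$$

Since $s^*<\infty$, either $d\ge2$ or (3.3) holds. These intervals therefore form a finite partition of $I^0$. For small $\eta$, uniformly in $y$, they are proper subintervals. By additivity and (4.14), they satisfy $\sum|I|^{1-d}\ge c_0\eta^{-\tau}$.

Their parents form a family with $\sum|I|^{1-d}\gtrsim\eta^{-\tau}$, each member of which satisfies $|I|^{d-1}\mu_{f^y}(I)>\eta^\tau$. By Lemma 3.4 we may use $b$ in (3.1). Combined with (3.2), this assigns to each parent $I$ an interval $I'\subset3I$ of comparable length with

$$|I'|^{d/2+t+\kappa}|\langle f^y_{I'},b\rangle|\gtrsim|I|^{d/2+t+\kappa+\nu-1/\tau}\mu_{f^y}(I)^{1/\tau}=\big(|I|^{d-1}\mu_{f^y}(I)\big)^{1/\tau}>\eta.\tag{4.16}$$

The equality uses $ds=t+\kappa+\nu$. Each $I'$ is assigned to boundedly many $I$. We discard those $I'$ that are longer than the side of $Y^0$, which changes $\sum|I'|^{1-d}$ by $O(1)$. For small $\eta$ the remaining family $\mathcal I(y)$ satisfies

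$$\sum_{I'\in\mathcal I(y)}|I'|^{1-d}\gtrsim\eta^{-\tau}.\tag{4.17}$$

Call a dyadic cube $I'\times Y\subset 3I^0\times Y^0$ *marked* if $I'\in\mathcal I(y)$ for some $y\in Y$. The left side of (4.17) is at most the sum of $\mathbf 1_Y(y)/|Y|$ over the marked cubes. Integrating over $Y^0$, we find that there are $\gtrsim\eta^{-\tau}$ marked cubes.

On each marked cube, (4.14)–(4.16) give

$$|w(Q)|\ge c\eta-CW_{\kappa+\gamma}(Q).$$

By Lemma 4.2, $W_{\kappa+\gamma}\in\ell_\tau$. Hence the number of cubes with $CW_{\kappa+\gamma}(Q)>c\eta/2$ is $o(\eta^{-\tau})$. This proves (4.12). ∎

The two theorems and (2.3) yield the announced characterization.

**COROLLARY 4.5.** *Let $\mathcal F$ be admissible and not affine, let $0<s<(m+t)/d$, and let $\mathcal X$ be any of the classes ${}_t\ell^w_\tau$, $\mathcal A^s$, $\ell^w_\tau$. Then $\mathbf F(\mathcal X)\subset\mathcal X$ if and only if*

$$ds\le t+\kappa+\nu(\tau).$$

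*Remark* 4.1. The test system enters $s^*$ only through $\kappa\le1$. No amount of smoothness or vanishing moments of $\theta$ can therefore make up for the roughness of $\phi$. Also, the proof of (4.12) uses no growth condition, so the lower estimate in Theorem 4.4(i) holds for every nonaffine $\mathcal F\in C^\infty$.

## 5. Evaluation of the limiting rate.

### 5.1. Splines.

Inserting (3.5) into (2.5), we obtain

$$s^*=\frac{M-1/2+t+\kappa}{d-1},$$

which is to be read as $\infty$ for $d=1$. In particular, $s^*>(M-t)/d$. If $m>M-2t$, all rates up to and including $(M-t)/d$ are thus preserved. The denominator $d-1$, which is the dimension of the singular support, is familiar from the linear theory [17].

### 5.2. Daubechies wavelets.

Let both systems be an orthonormal Daubechies system of order $M$. Thus $m=M$, $\kappa=1$, and $\hat\phi(2\xi)=m_0(\xi)\hat\phi(\xi)$, where

$$|m_0(\xi)|^2=\cos^{2M}(\xi/2)\,P(\sin^2(\xi/2)),\qquad P(y)=\sum_{k=0}^{M-1}\binom{M-1+k}{k}y^k.$$

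Any real spectral factor may be chosen. For fixed $d$ and $t$, the assumptions of section 2 hold when $M$ is large. We use the known inequality [7, section 7.1]

$$P(y)\,P(4y(1-y))\le P(3/4)^2,\qquad3/4\le y\le1.\tag{5.1}$$

Put

$$\beta_M:=M-\tfrac12\log_2P(3/4),\qquad\varrho_M:=\frac{\sqrt{P(1)P(1/2)}}{P(3/4)},\qquad\varepsilon_M:=\log_2(1+\varrho_M).$$

One has $P(1/2)=2^{M-1}$ and $P(1)=\binom{2M-1}{M}\le4^{M-1}$. The last term of the sum $P(3/4)$ is asymptotic to $3^{M-1}/\sqrt{\pi M}$. Going backward from it, the ratios of successive terms are at most $2/3$ and tend to $2/3$ as $M\to\infty$. Hence

$$P(3/4)=(1+o(1))\frac{3^M}{\sqrt{\pi M}},\qquad\varepsilon_M=O\big(M^{1/2}(8/9)^{M/2}\big).\tag{5.2}$$

Lau and Sun [10] showed that the Sobolev exponents defined by $L_p$ norms of $\hat\phi$ lie between $\beta_M-C/M$ and $\beta_M$. We need instead an exponent defined in physical space, with $1/\tau$ of the order of $M$. This magnifies errors by a factor $M$, so we prove an estimate with an exponentially small error.

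**THEOREM 5.1.** *For large $M$ and all $\tau>0$,*

$$\beta_M-\varepsilon_M\le\nu(\tau)\le\beta_M+\varepsilon_M/\tau.\tag{5.3}$$

*Consequently, for fixed $d$ and $t$ and $M\to\infty$,*

$$ds^*=\beta_M+t+1+O(M\varepsilon_M)=\big(1-\tfrac12\log_23\big)M+\tfrac14\log_2(\pi M)+t+1+o(1).\tag{5.4}$$

*Proof.* In the proof of (5.3), constants may depend on $M$. Put $g:=(P/P(3/4))^{1/2}$ and $y_i:=\sin^2(2^{i-1}\xi)$, so that $y_{i+1}=4y_i(1-y_i)$. For $\pi/2\le\xi\le\pi$, the product formula for cosines gives

$$|\hat\phi(2^j\xi)|\lesssim2^{-j\beta_M}\prod_{i=0}^{j-1}g(y_i).$$

Split $y_0,\dots,y_{j-1}$ from left to right into blocks. An entry $y_i\le3/4$ forms a block by itself, and an entry $y_i>3/4$ forms a block with its successor. At most one entry is left over at the end.

By the monotonicity of $P$ and (5.1), the product of $g$ over any block is at most one. A block contains at most one entry below $1/2$, and if it does, the product is at most $g(1)g(1/2)=\varrho_M$. Since $y_i<1/2$ means $\cos(2^i\xi)>0$, we obtain

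$$\prod_{i<j}g(y_i)\lesssim\varrho_M^{\,\#\{i<j\,:\ \cos(2^i\xi)>0\}}.$$

Each of the $2^j$ sign patterns of $(\cos(2^i\xi))_{0\le i<j}$ occurs on a subset of $[0,\pi]$ of measure $2^{-j}\pi$. Therefore

$$\int_{2^{j-1}\pi}^{2^j\pi}|\hat\phi|\lesssim2^{-j\beta_M}(1+\varrho_M)^j=2^{-j(\beta_M-\varepsilon_M)}.$$

For large $M$ we have $0<\beta_M-\varepsilon_M<M$. Split $\phi$ at the frequency $1/h$, $h=|I|$, and apply Taylor's formula to the low frequency part. This gives

$$E(\phi,3I)\lesssim h^{\beta_M-\varepsilon_M},\tag{5.5}$$

and hence the lower bound in (5.3).

For the upper bound, note that $|m_0(2\pi/3)|=|m_0(4\pi/3)|=2^{-\beta_M}$. Also $\hat\phi(2\pi/3)\ne0$, because $m_0$ has no zero in $(-\pi,\pi)$. Thus $|\hat\phi(2^j\cdot2\pi/3)|\sim2^{-j\beta_M}$. Evaluate at this point the Fourier transform of the $M$th difference $\Delta_h^M\phi$, $h=2^{-j}$. Using (3.2) with $\tau=1$, we get

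$$h^{\beta_M}\lesssim\|\Delta_h^M\phi\|_{L_1}\lesssim h\sum_{|I|=h}E\big(\phi,(2M+1)I\big)\lesssim h^{\nu(1)}.$$

So $\nu(1)\le\beta_M$. For $\tau\ge1$, Hölder's inequality gives $\nu(\tau)\le\nu(1)$. For $\tau<1$, the inequality $\sum E\le(\max E)^{1-\tau}\sum E^\tau$ and (5.5) give

$$\beta_M\ge\nu(1)\ge(1-\tau)(\beta_M-\varepsilon_M)+\tau\nu(\tau).$$

This completes the proof of (5.3).

At $s=s^*$ we have $ds^*=t+1+\nu(\tau)$ and $1/\tau=s^*+1/2$. Hence (5.3) gives first $s^*=O(M)$ and then the first equality in (5.4). The second follows from (5.2). ∎

*Remark* 5.1. Since $1-\frac12\log_23=0.2075\ldots$, we have $s^*<(M-t)/d$ for large $M$, and Theorem 4.4(ii) applies. For example, take $d=3$, $t=1$, and $\mathcal F(u)=u^3$. The cube of every nonconstant finite Daubechies expansion then has best $N$-term error of exact order $N^{-s^*}$ in $H^{-1}$, with $s^*$ given by (5.4).

The largest integer $r$ with $\phi\in C^r$ lies between $\beta_M-\varepsilon_M-1$ and $\beta_M$. The true limit thus exceeds the bound (1.1) by at least $(1-o(1))/d$ and at most $(2+o(1))/d$.

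## 6. Multiple generators.

The function $\mathcal F(u)$ in Theorem 4.4 depends on finitely many parameters, so one may hope to represent it better in a richer test basis. We examine this for $d=1$ and polynomial $\mathcal F$, keeping the trial basis unchanged. We first show that the gain is limited by the number of generators.

**PROPOSITION 6.1.** *Let $d=1$, and let $\mathcal F$ be a polynomial of degree $p\ge2$. Let the test basis be formed as in section 2.2 from a compactly supported biorthogonal multiwavelet system with $r<M$ generators. If $\mathbf F$ maps all finitely supported sequences into $\ell^w_\tau$, then*

$$s\le t+r+\nu(\tau).$$

*Proof.* Let $n$ be the least integer such that some $b=x^n\theta_i$ is not orthogonal to $V$. By Lemma 3.4, $n\le r<M$.

Let $u,v$ be finite expansions. In the polynomial $(a_0,a_1,a_2)\mapsto\mathcal F(a_0+a_1u+a_2v)$, the coefficient of $a_0^{p-2}a_1a_2$ is a nonzero multiple of $uv$. This coefficient is a linear combination of finitely many values of the polynomial. Hence the test coefficients of $uv$ belong to $\ell^w_\tau$.

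Since $x^n\in V$, for large $l$ we can choose $u$ and $v$ so that $uv$ is the periodization of $(x^n\phi)(2^l\cdot)$. By the minimality of $n$,

$$\langle(x^n\phi)_I,\theta_i\rangle=|I|^n\langle\phi_I,b\rangle.$$

So the numbers $|I|^{1/2+t+n}\langle\phi_I,b\rangle$ form a sequence in $\ell^w_\tau$. Only $O(2^j)$ of them are nonzero on the levels $j,\dots,j+n_0$, and the sum of their $\tau$th powers is therefore $O(j)$. By (3.1) and (3.4), the same sum is $\gtrsim2^{j\tau(s-t-n-\nu(\tau))}$. Letting $j\to\infty$ gives $s\le t+n+\nu(\tau)$. ∎

For Daubechies trial wavelets and fixed $t$, this proposition and (5.3) show that preserving the rate $M-t$ requires at least $M-2t-\beta_M-o(1)$ test generators. This is more than $0.79M$ for large $M$.

On the other hand, finitely many generators can remove the obstruction altogether. The following construction adapts that of Alpert [1].

**PROPOSITION 6.2.** *Let $d=t=1$, and let $p\ge1$ be an integer. There is a Riesz basis of $H^1(\mathbb T)$ which consists of finitely many functions together with*

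$$2^{-j/2}\theta_i(2^j\cdot-k),\qquad 1\le i\le r,\quad j\ge0,\quad0\le k<2^j,$$

*where $r<\infty$ and each $\theta_i$ is supported in $[0,1]$, and which has the following property. When it is used as the test basis, every polynomial $\mathcal F$ of degree at most $p$ satisfies $\mathbf F(\ell^w_\tau)\subset\ell^w_\tau$ for all $0<\tau<2$.*

*Proof.* Let $Y$ be the span of the products of $p$ elements of $V|_{[0,1]}$. Since $1\in V$, it also contains the products of fewer factors. Let $Z$ be the space of all primitives of elements of $Y$. Both spaces are finite dimensional and invariant under $f\mapsto f_I$ for dyadic $I\subset[0,1)$.

Let $Z_j\subset L_2(0,1)$ consist of the functions $f$ with $f_I|_{[0,1]}\in Z$ for all $I\subset[0,1)$ of level $j$. These spaces are nested. Their union is dense, because they contain the dyadic step functions. Choose an orthonormal basis $g_1,\dots,g_r$ of $Z_1\ominus Z_0$. The functions $2^{j/2}g_i(2^j\cdot-k)$, together with an orthonormal basis of the mean zero part of $Z_0$, form an orthonormal basis of the mean zero functions in $L_2(0,1)$.

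Their primitives vanishing at $0$, together with the constant $1$, form an orthonormal basis of $H^1(\mathbb T)$ for the equivalent norm $(|v(0)|^2+\|v'\|_{L_2}^2)^{1/2}$. This basis has the stated form, with $\theta_i(x)=\int_0^xg_i$. Since $g_i\perp Z$, integration by parts gives $\theta_i\perp Y$.

Now return to the proof of Theorem 4.3. For $I$ of level greater than $l$, the restriction of $(G_l)_I$ to $[0,1]$ belongs to $Y$. Hence all coefficients of $G_l$ on these levels vanish. The matrix estimate for the levels $|\lambda|\le l$ used only the supports, the uniform bounds, and the Riesz property of the test functions, and it holds for every $\tau<2$. The coefficients of $G_l$ thus have $\ell_\tau$ quasi-norm $\lesssim2^{-\varepsilon'l}\|\mathbf u\|_{\ell^w_\tau}$ for some $\varepsilon'>0$. Summation over $l$ completes the proof. ∎
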